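# A Direct Proof of the Approximation Theorem for Scalar Fields over Point Cloud Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chazal, Guibas, Oudot and Skraba proved that the persistent homology of a Lipschitz function on a compact Riemannian manifold is approximated by a nested pair of Rips filtrations built on a finite sample. How much algebraic topology does this require? We show that functoriality and homotopy invariance of homology are enough. We write down one map from the manifold to the smaller Rips complex and one map from the larger complex back to the manifold. The two interleaving identities then follow by moving points along shortest paths and along line segments. No unions of balls, Čech complexes or Nerve Theorem are involved. The argument gives the theorem with its original hypotheses and constants, and it allows a smaller second Rips parameter at no extra cost.

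**Key-words:** Persistent homology, Interleavings, Vietoris-Rips complexes, Sampling theory, Convexity radius

## 1 Introduction

Suppose that thermometers are scattered over a curved surface, and that we are told only their readings and their mutual distances. Can we count the cold spots of the surface and say how deep they are? One natural attempt is to link nearby thermometers into a simplicial complex, and to watch this complex grow as the vertices are inserted from coldest to warmest. Why should the outcome say anything about the temperature between the thermometers?

In general terms, a $c$-Lipschitz function $f$ on a manifold $\mathbb X$ is known only on a finite sample $L$. The goal is to estimate its *persistence diagram*, which records the births and deaths of homology classes in its sublevel-sets. Chazal, Guibas, Oudot and Skraba [5] filter the Rips complexes $R_\delta(L)\subseteq R_{2\delta}(L)$ by the values of $f$, and take the image of the homology of the first in the homology of the second. Their main theorem says that, for a dense enough sample and suitable $\delta$, this image is $2c\delta$-interleaved with the persistent homology of $f$.

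We give an elementary proof of that theorem (Theorem 3.1 below). It uses two maps,
$$\mathbb X\xrightarrow{\ \varphi\ }R_\delta(L)\subseteq R_{2\delta}(L)\xrightarrow{\ \psi\ }\mathbb X .$$
The map $\varphi$ spreads a point over the nearby samples, and the map $\psi$ averages weighted samples along shortest paths. A point $x$ of $\mathbb X$ is joined to $\psi\varphi(x)$ by a short geodesic. A point $u$ of $R_\delta(L)$ is joined to $\varphi\psi(u)$ by a line segment, which may leave $R_\delta(L)$ but stays in $R_{2\delta}(L)$. None of this depends on $f$, so the same maps and homotopies serve all sublevel-sets at once.

**Related work.** The proof in [5] places the two Rips filtrations between three Čech filtrations. It identifies these with three filtrations by unions of balls, using the Nerve Theorem [8, §4G] and a lemma from [6] that makes the Nerve Theorem compatible with inclusions. It concludes with a diagram chase. The most streamlined proof we know of is due to André, Li, Loiseaux and Oudot [2], who recast the argument in diagrammatic form and extend it to vector-valued functions. Their proof keeps the unions of balls, the Čech complexes and the persistent Nerve Lemma [2, Lemma 2.1]. Here these are replaced by one induction on the sample points (Lemma 3.3). Our two other ingredients, continuity of shortest paths and a partition of unity, are already implicit in the earlier proofs: the first makes convex sets contractible, and the second is a step in the proof of the Nerve Theorem.

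Oudot and Waas [11] also avoid the comparison with Čech complexes. Using metric thickenings, Karcher means and a stability theorem proved by subdivision, they show that a single filtered Rips complex approximates the persistent homotopy type of $f$. Their conclusion is stronger, but they restrict $\delta$ in terms of a curvature bound and require a denser sample, so their theorem does not cover the parameter range of [5].

Neither of our two maps is new. The map $\psi$ is the geodesic coning of Hausmann [9], and $\varphi$ is the classical map defined by a partition of unity. Pairing such a map with a map back is the standard way to dominate an absolute neighborhood retract by a polyhedron [7]. The same pattern appears in the treatment of convex covers by Bauer *et al.* [3], and in Komendarczyk's recent proof of Hausmann's theorem for spaces with centers [10]. Joining a weighted set of points to its mean by a linear homotopy is the method of Adamaszek, Adams and Frick [1] for the metric thickening of a whole manifold, which is carried over to sublevel-sets in [11]. Our contribution is the observation that a nested pair leaves enough room to run this homotopy on the finite sample itself, and that this alone proves the theorem of [5].

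## 2 Background

We write $H_k$ for singular homology with coefficients in a fixed field. The setting is that of [5], and all references to its statements use the numbering of the research report.

### 2.1 Geodesic samples and convexity

Let $\mathbb X$ be a compact Riemannian manifold, with or without boundary. We write $d$ for its geodesic distance and $B(x,r)$ for the open ball of center $x$ and radius $r$. A finite set $L\subseteq\mathbb X$ is a *geodesic $\varepsilon$-sample* if it meets every ball $B(x,\varepsilon)$.

A ball is *strongly convex* if any two points of its closure are joined by exactly one shortest path in $\mathbb X$, and the interior of that path lies in the ball. Let $\varrho=\varrho_c(\mathbb X)$ be the *strong convexity radius*, so that all balls of radius less than $\varrho$ are strongly convex. We use only the following two consequences.

- **(C1)** Two points $x,y$ with $d(x,y)<\varrho$ are joined by a unique shortest path.
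- **(C2)** Any ball of radius less than $\varrho$ that contains $x$ and $y$ contains this path.

For $s\in[0,1]$, we denote by $[x,y]_s$ the point of this path at distance $s\,d(x,y)$ from $x$.

### 2.2 Rips complexes and filtrations

For $r>0$, the simplices of the *Rips complex* $R_r(L)$ are the non-empty subsets of $L$ of diameter less than $r$. We identify the complex with its realization in $\mathbb R^L$. A point of $R_r(L)$ is thus a formal convex combination $u=\sum_{p\in L}u_p\,p$ whose *support*, $\operatorname{supp}u=\{p: u_p>0\}$, has diameter less than $r$.

Given $f:\mathbb X\to\mathbb R$, put $F_\alpha=f^{-1}((-\infty,\alpha])$ and $L_\alpha=L\cap F_\alpha$. The families $\{F_\alpha\}$ and $\{R_r(L_\alpha)\}$ increase with $\alpha\in\mathbb R$, that is, they are *filtrations*.

### 2.3 Persistence modules and stability

A *persistence module* $M$ consists of vector spaces $M_\alpha$ for $\alpha\in\mathbb R$, and of linear *structure maps* $M_\alpha\to M_\beta$ for $\alpha\le\beta$, compatible with composition and equal to the identity when $\alpha=\beta$. The *$k$th module of $f$* is $\{H_k(F_\alpha)\}$. The *$k$th module of a nested pair* of filtrations $\{G_\alpha\hookrightarrow G'_\alpha\}$ consists of the spaces
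$$\Gamma_\alpha=\operatorname{im}\big(H_k(G_\alpha)\to H_k(G'_\alpha)\big).$$
In both cases, all maps are induced by inclusions. A module is *tame* if its structure maps have finite rank whenever $\alpha<\beta$, and $f$ is tame if all its modules are.

**Definition 2.1** *Two modules $M,N$ are $\eta$-interleaved if there are linear maps $\mu_\alpha:M_\alpha\to N_{\alpha+\eta}$ and $\nu_\alpha:N_\alpha\to M_{\alpha+\eta}$, commuting with the structure maps, such that $\nu_{\alpha+\eta}\circ\mu_\alpha$ and $\mu_{\alpha+\eta}\circ\nu_\alpha$ are structure maps for every $\alpha$.*

Composing these identities with structure maps gives the ones required in [5, Definition 2.2]. As in [5], an interleaving is turned into a statement about diagrams by the algebraic stability theorem, which plays no other role here.

**Theorem 2.2 ([4])** *The persistence diagrams of two tame, $\eta$-interleaved modules are at bottleneck distance at most $\eta$.*

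## 3 Structural properties

The following is Theorem 3.1 of [5].

**Theorem 3.1** *Let $L$ be a geodesic $\varepsilon$-sample of a compact Riemannian manifold $\mathbb X$, with or without boundary, where $\varepsilon<\frac14\varrho_c(\mathbb X)$. Let $f:\mathbb X\to\mathbb R$ be tame and $c$-Lipschitz. For every $k\in\mathbb N$ and every $\delta\in[2\varepsilon,\frac12\varrho_c(\mathbb X))$, the $k$th module of $f$ is $2c\delta$-interleaved with the $k$th module of the nested pair $\{R_\delta(L_\alpha)\hookrightarrow R_{2\delta}(L_\alpha)\}$. Consequently, their persistence diagrams are at bottleneck distance at most $2c\delta$.*

Section 3.1 constructs the map $\psi$, and Section 3.2 proves the theorem. Section 3.3, which the proof does not need, treats noisy data.

### 3.1 Preliminaries: averaging along shortest paths

We begin with a standard fact.

**Lemma 3.2** *The point $[x,y]_s$ depends continuously on $(x,y,s)$, for $d(x,y)<\varrho$ and $s\in[0,1]$.*

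**Proof.** The point $[x,y]_s$ is the only solution $z$ of
$$d(x,z)=s\,d(x,y),\qquad d(z,y)=(1-s)\,d(x,y).$$
Indeed, for any solution, the shortest paths from $x$ to $z$ and from $z$ to $y$ concatenate into a shortest path from $x$ to $y$, which is unique by (C1). These equations pass to the limit. So if $(x_n,y_n,s_n)\to(x,y,s)$, then $[x,y]_s$ is the only possible accumulation point of the sequence $[x_n,y_n]_{s_n}$. As $\mathbb X$ is compact, the sequence converges to it. □

The next lemma is Hausmann's construction [9], for a finite vertex set.

**Lemma 3.3** *For any finite set $L\subseteq\mathbb X$ and any $r\in(0,\varrho)$, there is a continuous map $\psi:R_r(L)\to\mathbb X$ such that, for every $u\in R_r(L)$ and every ball $B$ of radius less than $\varrho$,*
$$\operatorname{supp}u\subseteq B\quad\Longrightarrow\quad\psi(u)\in B. \tag{1}$$

**Proof.** We use induction on the size of $L$, the empty case being trivial. Pick $p\in L$, and assume that $\psi$ has been built on $R_r(L\setminus\{p\})$. The complex $R_r(L)$ is obtained from $R_r(L\setminus\{p\})$ by attaching the cone of apex $p$ over the subcomplex
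$$A=\{v\in R_r(L\setminus\{p\}):\ \operatorname{supp}v\subseteq B(p,r)\},$$
this cone being the isolated point $p$ if $A$ is empty. For $v\in A$, property (1) gives $d(\psi(v),p)<r$. We may therefore set $\psi(p)=p$ and
$$\psi\big((1-s)v+sp\big)=[\psi(v),p]_s\qquad(v\in A,\ s\in[0,1]).$$
The right-hand side is continuous in $(v,s)$ by Lemma 3.2. It equals $\psi(v)$ at $s=0$ and $p$ at $s=1$, so it extends $\psi$ continuously over the cone.

Property (1) is clear at $p$. Any other new point $u=(1-s)v+sp$ has $0<s<1$, so its support is $\operatorname{supp}v\cup\{p\}$. If $B$ contains this support, then it contains $p$, it contains $\psi(v)$ by induction, and so it contains $\psi(u)$ by (C2). □

### 3.2 Proof of Theorem 3.1

It costs nothing to let the second Rips parameter vary.

**Lemma 3.4** *Let $L$ be a geodesic $\varepsilon$-sample of $\mathbb X$, and let $f$ be $c$-Lipschitz. If $\delta\ge2\varepsilon$ and $\delta+\varepsilon\le\delta'<\varrho$, then, for every $k$, the $k$th modules of $f$ and of the pair $\{R_\delta(L_\alpha)\hookrightarrow R_{\delta'}(L_\alpha)\}$ are $c\delta'$-interleaved.*

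Taking $\delta'=2\delta$ gives the interleaving of Theorem 3.1. The module of the pair is tame because $L$ is finite, so Theorem 2.2 gives the bound on the diagrams.

**Proof of Lemma 3.4.** Write $\eta=c\delta'$, $G_\alpha=R_\delta(L_\alpha)$ and $G'_\alpha=R_{\delta'}(L_\alpha)$. Let $\psi:R_{\delta'}(L)\to\mathbb X$ be given by Lemma 3.3. In the other direction, put
$$\varphi(x)=\frac{\sum_{p\in L}w_p(x)\,p}{\sum_{p\in L}w_p(x)},\qquad\text{where } w_p(x)=\max\{0,\ \varepsilon-d(x,p)\}.$$
The denominator is positive because $L$ is an $\varepsilon$-sample. Hence $\varphi:\mathbb X\to\mathbb R^L$ is continuous, and
$$\operatorname{supp}\varphi(x)\subseteq B(x,\varepsilon). \tag{2}$$
We make four observations, valid for every $\alpha\in\mathbb R$.

**(a)** *$\varphi$ maps $F_\alpha$ into $G_{\alpha+\eta}$.* Let $x\in F_\alpha$. By (2), the support of $\varphi(x)$ has diameter less than $2\varepsilon\le\delta$, and $f\le\alpha+c\varepsilon\le\alpha+\eta$ on it.

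**(b)** *$\psi$ maps $G'_\alpha$ into $F_{\alpha+\eta}$.* Let $u\in G'_\alpha$ and $p\in\operatorname{supp}u$. The ball $B(p,\delta')$ contains $\operatorname{supp}u$, so it contains $\psi(u)$ by (1). Thus $f(\psi(u))\le f(p)+c\delta'\le\alpha+\eta$.

**(c)** *The map $\psi\varphi:F_\alpha\to F_{\alpha+2\eta}$ is homotopic to the inclusion.* Let $x\in F_\alpha$. By (1) and (2), we have $\psi\varphi(x)\in B(x,\varepsilon)$. The homotopy $[x,\psi\varphi(x)]_s$ is therefore defined, and it is continuous by Lemma 3.2. It stays within distance $\varepsilon$ of $x$, hence in $F_{\alpha+c\varepsilon}\subseteq F_{\alpha+2\eta}$.

**(d)** *The map $\varphi\psi:G_\alpha\to G'_{\alpha+2\eta}$ is homotopic to the inclusion.* Let $u\in G_\alpha$. By (a) and (b), both $u$ and $\varphi\psi(u)$ lie in $G_{\alpha+2\eta}$. Take $p\in\operatorname{supp}u$ and $q\in\operatorname{supp}\varphi\psi(u)$. The ball $B(p,\delta)$ contains $\operatorname{supp}u$, so (1) and (2) give
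$$d(p,q)\le d(p,\psi(u))+d(\psi(u),q)<\delta+\varepsilon\le\delta'.$$
The union of the two supports is therefore a simplex of $G'_{\alpha+2\eta}$. The linear homotopy $(1-s)\,u+s\,\varphi\psi(u)$ stays in this simplex.

We now pass to homology. Let $\Gamma_\alpha$ be the image of $H_k(G_\alpha)$ in $H_k(G'_\alpha)$. By (a), the map $H_k(F_\alpha)\to H_k(G'_{\alpha+\eta})$ induced by $\varphi$ takes its values in $\Gamma_{\alpha+\eta}$. By (b), $\psi$ induces a map $H_k(G'_\alpha)\to H_k(F_{\alpha+\eta})$, which we restrict to $\Gamma_\alpha$. This defines
$$\mu_\alpha:H_k(F_\alpha)\to\Gamma_{\alpha+\eta}\qquad\text{and}\qquad\nu_\alpha:\Gamma_\alpha\to H_k(F_{\alpha+\eta}).$$
These maps commute with the structure maps, because $\varphi$ and $\psi$ do not depend on $\alpha$. The composite $\nu_{\alpha+\eta}\circ\mu_\alpha$ is induced by $\psi\varphi$, so it is the structure map by (c). The composite $\mu_{\alpha+\eta}\circ\nu_\alpha$ is induced by $\varphi\psi$, and every class of $\Gamma_\alpha$ is represented by a cycle in $G_\alpha$, so it is the structure map by (d). □

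### 3.3 Stability with respect to noise

The same four observations cover inexact function values and inexact distances together. We model the latter by allowing complexes that are only squeezed between Rips complexes.

**Theorem 3.5** *Let $L,f,\delta,\delta'$ be as in Lemma 3.4, and let $K,K'$ be simplicial complexes such that*
$$R_{2\varepsilon}(L)\subseteq K\subseteq R_\delta(L)\qquad\text{and}\qquad R_{\delta+\varepsilon}(L)\subseteq K'\subseteq R_{\delta'}(L).$$
*Let $\tilde f:L\to\mathbb R$ satisfy $|\tilde f-f|\le\zeta$ on $L$. Let $G_\alpha\subseteq K$ and $G'_\alpha\subseteq K'$ be the subcomplexes spanned by the vertices where $\tilde f\le\alpha$. Then, for every $k$, the $k$th modules of $f$ and of $\{G_\alpha\hookrightarrow G'_\alpha\}$ are $(c\delta'+\zeta)$-interleaved.*

**Proof.** Keep the maps $\varphi$ and $\psi$, and put $\eta=c\delta'+\zeta$. In (a), the support of $\varphi(x)$ is a simplex of $R_{2\varepsilon}(L)\subseteq K$, on which $\tilde f\le\alpha+c\varepsilon+\zeta$. In (b), we have $u\in R_{\delta'}(L)$, so $f(\psi(u))\le\tilde f(p)+\zeta+c\delta'$. Observation (c) is unchanged. In (d), both $u$ and $\varphi\psi(u)$ lie in $K\subseteq R_\delta(L)$, so the same estimate shows that the union of their supports is a simplex of $R_{\delta+\varepsilon}(L)\subseteq K'$. The passage to homology is unchanged. □

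Taking $\delta'=2\delta$, $K=R_\delta(L)$ and $K'=R_{2\delta}(L)$ gives Theorem 3.7 of [5].

Theorem 3.9 of [5] concerns a graph distance $d_G$ on $L$ that satisfies $d/h\le d_G\le1+\lambda d/h$, where $h>0$ is the communication radius and $\lambda\ge1$. It uses the Rips complexes $K,K'$ of $d_G$ with parameters $a\ge1+2\lambda\varepsilon/h$ and $a'\in[1+2\lambda a,\ \varrho/h)$. The bounds on $d_G$ give
$$R_{2\varepsilon}(L)\subseteq K\subseteq R_{ha}(L)\qquad\text{and}\qquad R_{2ha}(L)\subseteq K'\subseteq R_{ha'}(L).$$
Theorem 3.5 therefore applies with $\delta=ha$, $\delta'=ha'$ and $\zeta=0$, and it yields the same bound $cha'$ as in [5].

## Final remarks

Observation (d) shows what the larger complex is for: it has to absorb an additive error of $\varepsilon$, so the Rips parameter need not be doubled. With $\delta=2\varepsilon$ and $\delta'=3\varepsilon$, Lemma 3.4 gives an error of at most $3c\varepsilon$ whenever $\varepsilon<\varrho/3$. The best choice of $\delta$ in Theorem 3.1 gives $4c\varepsilon$ and requires $\varepsilon<\varrho/4$.

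The proof of Lemma 3.4 uses only that $\mathbb X$ is a compact metric space satisfying (C1) and (C2), and that $f$ varies by at most $\eta$ between points at distance less than $\delta'$. It therefore applies to compact geodesic spaces of positive convexity radius, and to functions $f:\mathbb X\to\mathbb R^n$ with a modulus of continuity $\omega$ for the maximum norm. One takes $\eta=\omega(\delta')$ and shifts all coordinates of $\alpha\in\mathbb R^n$ by $\eta$. For $\delta'=2\delta$, this is the fixed-scale interleaving of André *et al.* [2, Theorem 3.2].

## References

[1] M. Adamaszek, H. Adams, and F. Frick. Metric reconstruction via optimal transport. *SIAM J. Appl. Algebra Geom.*, 2(4):597–619, 2018.

[2] E. André, J. Li, D. Loiseaux, and S. Oudot. Estimating the persistent homology of $\mathbb R^n$-valued functions using function-geometric multifiltrations. Preprint, arXiv:2412.04162.

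[3] U. Bauer, M. Kerber, F. Roll, and A. Rolle. A unified view on the functorial nerve theorem and its variations. *Expo. Math.*, 41(4), 2023. arXiv:2203.03571.

[4] F. Chazal, D. Cohen-Steiner, M. Glisse, L. J. Guibas, and S. Y. Oudot. Proximity of persistence modules and their diagrams. In *Proc. 25th ACM Sympos. Comput. Geom.*, pages 237–246, 2009.

[5] F. Chazal, L. J. Guibas, S. Y. Oudot, and P. Skraba. Analysis of scalar fields over point cloud data. Research Report 6576, INRIA, July 2008. Journal version: Scalar field analysis over point cloud data. *Discrete Comput. Geom.*, 46(4):743–775, 2011.

[6] F. Chazal and S. Y. Oudot. Towards persistence-based reconstruction in Euclidean spaces. In *Proc. 24th ACM Sympos. Comput. Geom.*, pages 232–241, 2008.

[7] O. Hanner. Some theorems on absolute neighborhood retracts. *Ark. Mat.*, 1:389–408, 1951.

[8] A. Hatcher. *Algebraic Topology*. Cambridge Univ. Press, 2002.

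[9] J.-C. Hausmann. On the Vietoris-Rips complexes and a cohomology theory for metric spaces. In *Prospects in Topology*, Ann. of Math. Stud. 138, pages 175–188. Princeton Univ. Press, 1995.

[10] R. Komendarczyk. Homotopy stability and Vietoris-Rips reconstruction for spaces with centers. Preprint, arXiv:2612.46767.

[11] S. Oudot and L. Waas. Function-Rips complexes in persistent homotopy theory: Stability and persistent Latschev theorems. Preprint, arXiv:2603.23460.
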